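# Online bin stretching with small items: Asymptotically tight bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In online bin stretching, items that are known to fit into $m$ unit bins must be packed online into $m$ bins, with the largest load as small as possible. The optimal stretching factor is unknown for every $m\ge3$. We determine it asymptotically when the items have size at most $\delta$ and $\delta$ tends to $0$.

Our main result is that, for $m\ge 3/\delta^2$ bins, the optimal deterministic factor is $1+\delta-(1+o(1))\,\delta^{3/2}$. The upper bound rests on a new family of algorithm-winning packings. The lower bound rests on an adversary that amplifies the loss of a single place in a single bin. We also prove that, uniformly over all $m\ge2$, the optimal factor is $1+(1-1/m)\delta-o(\delta)$, even for randomized algorithms against an oblivious adversary.

## Introduction

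In *online bin stretching*, introduced by Azar and Regev [3], items arrive one at a time and each must be assigned at once to one of $m$ bins. The algorithm is promised that the whole sequence fits into $m$ bins of size 1, and it tries to minimize the largest load. A typical application is the transfer of files from $m$ old servers to $m$ new ones. There, a single file is usually much smaller than a server.

Gabay, Brauner and Kotov [9] treat the problem as a game between the algorithm and an adversary, and explore this game by computer. Lhomme, Romane, Catusse and Brauner [13] prune the search with *algorithm-winning packings*. They also attach to each packing a size that the adversary must still be able to send in order to win. Applied to the empty packing, this idea raises the question studied here: if no item exceeds $\delta$, by how much must the bins be stretched?

Graham's greedy rule [10] gives the factor $1+(1-1/m)\delta$ without using the promise. We show that, as $\delta\to0$, this is optimal up to $o(\delta)$ for every $m$, even with randomization. The promise does help at a finer scale: for $m\ge3/\delta^2$, the optimal deterministic factor is
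$$1+\delta-(1+o(1))\,\delta^{3/2}.$$
To our knowledge, these are the first asymptotically tight bounds for bin stretching with small items. They do not change the known bounds for $\delta=1$.

An example suggests where the exponent $3/2$ comes from. Scale the sizes so that items are at most 1 and offline bins have an integer capacity $C$. Give the algorithm the capacity $C+1-\gamma$, and send $C+1$ items of size $C/(C+1)$.

- If $(m-1)C$ items of size 1 follow, some bin receives $C+1$ items. The algorithm must therefore have put about $\gamma C$ of the first items together.
- If items of size just above $1-\gamma$ follow instead, each of the first items is larger than these by about $\gamma$. That bin then loses a place as soon as $\gamma^2C>1$.

The threshold $\gamma=1/\sqrt C$ is the correct one, but the example proves neither bound. The first items also hinder the offline packing, and an algorithm has to cope with arbitrary mixtures of sizes.

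Section 1 gives the definitions and Section 2 proves the lower bound. Section 3 describes our algorithm-winning packings, Section 4 gives the algorithm, and Section 5 completes its analysis. The results are collected in Section 6.

## 1. Online bin stretching with small items

**Definition 1.1 ($\delta$-instance).** A *$\delta$-instance* is a finite sequence of sizes in $(0,\delta]$ that can be partitioned into $m$ sets, each of total size at most 1.

**Definition 1.2 (Optimal stretching factor).** The *stretching factor* of an online algorithm, which knows $m$ and $\delta$, is the supremum of its largest load over all $\delta$-instances. We write $s^*(m,\delta)$ for the infimum of this factor over deterministic algorithms. We define $s^*_{\rm rand}(m,\delta)$ in the same way for randomized algorithms, using the expected largest load on an instance fixed in advance.

For $\delta=1$, the following bounds are known:

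- The lower bound $4/3$ holds for all $m\ge 2$ [3], and it is tight for two bins [12].
- Computer searches give the lower bounds $112/82$ for 3 bins, $19/14$ for 4 and 5 bins [8, 9], and $15/11$ for 6, 7 and 8 bins [13]. They also give upper bounds [15], and they converge for fixed $m$ [14].
- The factor $11/8$ is achievable for 3 bins [7], $3/2$ for all $m$ [6], and $139/93$ for large $m$ [5].

In a related model, only the total size is known:

- For large $m$, the optimal competitive ratio is about $1.585$ [1, 11].
- Angelelli, Speranza and Tuza [2] add an upper bound on the item sizes, for two bins. This is the earlier work closest to our setting.

From now on, all sizes are multiplied by $C=1/\delta$. Items lie in $(0,1]$ and offline bins have capacity $C$, which need not be an integer. The online capacity is written
$$U=C+1-\gamma,$$
and corresponds to the stretching factor $1+\delta-\gamma\delta$.

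**Property 1.1 (Graham [10]).** $s^*(m,\delta)\le1+(1-1/m)\delta$.

*Proof.* When an item $s$ arrives, the least loaded bin has load at most $(mC-s)/m$. With the item, its load is at most $C+1-1/m$. ∎

Knowing the total size improves very little on this.

**Property 1.2.** If the promise is replaced by "the total size is $mC$", every algorithm can be forced to reach a load of at least $C+(1-1/m)(1-2/C)$.

*Proof.* Let $N=\lceil C\rceil$ and send $mN+1$ items of size $x=C/(N+1/m)\ge1-2/C$. Some bin has load at least $(N+1)x=C+(1-1/m)x$. ∎

For $m\ge2$, this sequence does not fit into $m$ bins of capacity $C$, so it says nothing about bin stretching.

In Sections 2 to 5, a number $\xi\in(0,1/100]$ is fixed and $C$ is large enough in terms of $\xi$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $C\to\infty$. They may depend on $\xi$, but never on $m$ or on the instance.

## 2. Finding a lower bound

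Our adversary repeatedly threatens to finish the instance with identical items.

**Definition 2.1 (Deficiency and gain).** The *deficiency* of an item $s$ relative to a size $x$ is $x-s$, which may be negative. The deficiency of a set of items is the sum of their deficiencies.

Let $x\in(0,1]$ and let $N$ be an integer with $\theta=(N+1)x-U>0$. The *gain* of a bin of deficiency $u$ is $1+\lfloor(u-\theta)/x\rfloor$.

Three facts follow from the definition:

- The gain is positive if and only if $u\ge\theta$.
- The gain is at most 1 if $u\le x$.
- The gain is less than $1+u$ if $u\le0$.

**Property 2.1 (Test with $x$).** Consider a deterministic algorithm that never exceeds $U$. Suppose that the items sent so far can be extended, by copies of $x$, to an instance with $mN+j$ items. Then the gains of the current bins sum to at least $j$.

*Proof.* A bin with $n$ items has load $nx-u$. It can therefore end with at most $n+\lfloor(U-nx+u)/x\rfloor$ items, which is $N$ plus its gain. ∎

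The conclusion concerns the current packing, so it holds even if the copies of $x$ are never sent. We use four tests. Each gain that the algorithm needs for one test becomes a loss in the next.

**Theorem 2.2.** Let $\gamma=(1+5\xi)/\sqrt C$ and $m\ge3C^2$. For $C$ large enough, no deterministic algorithm keeps all loads at most $U$.

*Proof.* Suppose that such an algorithm exists.

*First test.* Let $N_0=\lceil C\rceil$, $x_0=C/N_0$ and $k=N_0+1$. Send $k$ items of size $a=C/k\ge1-2/C$. They fill one offline bin, and every other offline bin can take $N_0$ copies of $x_0$.

The test with $x_0$ and $N_0$ thus has $j=1$ and $\theta=x_0-1+\gamma\ge\gamma-1/C$. Since $x_0-a\le1/C$, some bin $i_0$ contains at least $\gamma C-1$ items of size $a$.

*The remaining sizes.* Let $\tau=\xi\gamma$ and $\rho=2\gamma/C$. For $t=1,2,3$, let $N_t$ be the largest integer such that
$$x_t:=\frac{C-3\tau}{N_t}\ \ge\ 1-\gamma+(7-t)\tau .$$
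Equality holds up to $O(1/C)$, and $N_t=C+O(\sqrt C)$. The test with $x_t$ and $N_t$ has $\theta=x_t-1+\gamma-3\tau\ge\tau$.

For $t=1,2$, put $w_t=x_t-\rho$. Then $w_t-x_{t+1}\ge\tau/2$. The following sets of $N_t$ items fit into an offline bin:

- **(P1)** One item $a$ and $N_t-1$ items $w_t$, because $a-x_t\le\gamma\le(N_t-1)\rho$.
- **(P2)** One item $w_{t'}$ with $t'<t$ and $N_t-1$ items $x_t$, because $w_{t'}-x_t\le3\tau$.
- **(P3)** $N_t$ items $x_t$.

Each offline packing below uses at most $k(N_1+N_2)\le3C^2$ bins for the items already sent. All its other bins are of type (P3).

In the test with $x_t$, for $t=1,2$, only the items $w_t$ will have positive deficiency. An online bin holds at most $2C$ items, so they contribute at most $2C\rho=4\gamma$. Hence every gain is at most 1, and a bin of gain 1 contains at least $\tau/\rho=\xi C/2$ items $w_t$.

*Second test.* Send $k(N_1-1)$ items $w_1$. By (P1), the test with $x_1$ has $j=0$. The deficiency of bin $i_0$ is at most
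$$4\gamma-(\gamma C-1)(a-x_1)=-(1+5\xi)^2(1-6\xi)+o(1)<-1 .$$
Its gain is negative, so some bin $i_1$ has gain 1. This bin contains at least $\xi C/2$ items $w_1$.

*Third test.* Send $k(N_2-1)$ items $w_2$. Offline, use (P1) for the items $a$ and $w_2$, and (P2) for the items $w_1$. The test with $x_2$ then has $j=0$. With $c=\xi^2/5$, the gain of bin $i_1$ is less than
$$1+4\gamma-\frac{\xi C}{2}\cdot\frac\tau2\le-c\sqrt C .$$
Hence at least $c\sqrt C$ bins have gain 1. Each of them contains at least $\xi C/2$ items $w_2$.

*Fourth test.* Offline, put all the items $a$ in one bin, and use (P2) for the items $w_1$ and $w_2$. The test with $x_3$ has $j=k-N_3\ge-O(\sqrt C)$.

All items sent are larger than $x_3$, so no gain is positive. By the computation made for $i_1$, each bin found in the third test now has gain at most $-c\sqrt C$. The gains thus sum to at most $-c^2C$, which is less than $j$ for large $C$. This contradicts Property 2.1. ∎

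## 3. Recognizing algorithm-winning packings

We turn to the upper bound.

**Notation.** In Sections 3 to 5,
$$\gamma=\frac{1-5\xi}{\sqrt C},\qquad K=\frac{100}{\xi},\qquad \beta=(K+3)\gamma,\qquad q=\Big\lfloor\frac{\xi m}{30}\Big\rfloor .$$
We assume that $m\ge\kappa\sqrt C$. The constant $\kappa=\kappa(\xi)$ is chosen so that $q\ge 2m/K$, and so that each of the finitely many terms $O(\sqrt C)$ below is at most $q/2$.

In this section, all packings have loads at most $U$. As in [13], a packing is *algorithm-winning* if the algorithm can finish within the capacity $U$, whichever items produced these loads. The first criterion is a volume argument, in the spirit of the "good situations" of [5, 7].

**Property 3.1.** A packing is algorithm-winning in each of the following cases:

1. At least $(1-\xi/2)m$ bins have load at least $C+\xi\gamma$.
2. At least $m/K$ bins have load at least $C+K\gamma$.

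*Proof.* In both cases the loads $b_i$ satisfy $\sum_i\max\{b_i,C-\gamma\}\ge mC$. Place each further item wherever it fits. If an item fits nowhere, every load exceeds $U-1=C-\gamma$. The bins then already hold a total of at least $mC$, which is impossible. ∎

Only items very close to 1 can prevent us from filling a bin up to $C+\xi\gamma$. We look for bins that such items fill well.

**Definition 3.1 (Critical size and unit).** A size $x\le1$ is *critical* if $x>1-(1+\xi)\gamma$. A set of one or two bins is a *unit* if, for every critical $x$, one of its bins has a load $b$ with
$$b+nx\in[C+K\gamma,\,U]\quad\text{for some integer } n\ge0 .$$

**Property 3.2.** The following are units:

- **(a)** A bin with load in $[C+K\gamma,U]$.
- **(b)** A bin with load in $[C-1+\xi,\,C-\gamma]$.
- **(c)** Two bins whose difference of loads is at distance at least $(K+1)\gamma$ from $x\mathbb Z$, for every critical $x$. This holds in particular if the difference lies in $[(K+1)\gamma,\,1-\beta]$.

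*Proof.* Take $n=0$ for (a) and $n=1$ for (b). For (c), add to each bin as many copies of $x$ as fit. The two loads then lie in $(C-\gamma,U]$ and differ by at least $(K+1)\gamma$. The larger one is at least $C+K\gamma$. ∎

**Property 3.3.** A packing with $q$ disjoint units is algorithm-winning.

*Proof.* Call a unit *complete* if one of its bins has load at least $C+K\gamma$. Cut the range of critical sizes into $O(\sqrt C)$ intervals of length at most $1/(4C)$. We first show that an incomplete unit can be completed with items from any one such interval $J$.

For each bin of the unit, of load $b$, and each integer $1\le n\le2C$, consider the set
$$\{s:\ b+ns\in[C+K\gamma,U]\}.$$
These sets cover $J$, and they are closed intervals of length at least $1/(4C)$. Each one that meets $J$ contains an endpoint of $J$, so two of them suffice to cover $J$.

Two intervals of the same bin have no critical size in common, since $U-(C+K\gamma)$ is smaller than every critical size. As $J$ is connected, it is covered either by one interval or by two intervals of different bins.

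Send each item of $J$ to a bin whose chosen interval contains it, until one bin has received its number $n$ of items. The unit is then complete, and no load exceeds $U$.

The algorithm handles critical items in this way. It works on at most one unit for each $J$, and takes a new incomplete unit when it needs one. It puts each other item in any bin outside the $q$ units where the item fits. This procedure can stop in two ways:

- A non-critical item fits in none of these bins. Then at least $m-2q$ bins have load above $C+\xi\gamma$.
- No new unit is available. Then at least $q-O(\sqrt C)\ge m/K$ units are complete.

In both cases, Property 3.1 handles the current item and all later ones. ∎

A packing is *good* if it has $q$ disjoint units or satisfies case 1 of Property 3.1.

## 4. Packing the items until a good packing appears

Our algorithm follows the rules of this section until the packing is good, and then finishes as in Section 3. **In the analysis, we may therefore assume that no packing reached so far is good.**

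The idea is that a varied input creates many units. If it does not, the algorithm learns that most items are close to a size $C/N$, and puts $N$ such items in every bin. Items that are noticeably smaller could let the offline packing hold more. The algorithm groups them so that it can hold more as well. This choice between a volume argument and a counting argument goes back to two-phase algorithms such as [5, 6].

**Notation.** Let
$$r=C^{-3/4},\qquad n_1=\lceil C^{3/8}\rceil,\qquad n_2=\lfloor C^{1/2}\rfloor,\qquad n_3=\lceil C^{5/8}\rceil .$$
We will often use that
$$n_1\beta=o(1),\qquad n_3r=o(1),\qquad \gamma=o(n_1r),\qquad \gamma=o(n_3/C).\tag{1}$$
An item is *light* if its size is at most $1-\beta$, and *heavy* otherwise. We cut $(1-\beta,1]$ into $O(C^{1/4})$ *coarse classes* of length $r$. We also cut it into $O(\sqrt C)$ *fine classes* of length $\xi/C$. The last class of each kind may be shorter.

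### 4.1. Light items

A set $S$ of $q+2$ pairs of bins is set aside. Only the first bin of a pair receives light items.

A light item of size at least $(K+1)\gamma$ goes to a first bin that has no light item yet, and this bin is *closed* to further light items. Smaller items are collected in one first bin until their total reaches $(K+1)\gamma$. That bin is then closed too. The light items of a closed bin have a total size in $[(K+1)\gamma,1-\beta]$.

This rule applies during both phases below.

### 4.2. First phase: learning a size

A *sorter* has a depth $n$ and keeps at most one open bin for each class. It puts an item in the open bin of its class, opening an empty bin outside $S$ if needed. A bin with $n$ items is *full* and is no longer open.

We use three sorters, of depths $n_1$, $n_2$ and $n_3$. Sorter 1 uses the coarse classes, and sorters 2 and 3 use the fine classes.

Let $i\in\{1,3\}$. When sorter $i$ first has $2q$ full bins, we order them by increasing load. The first $q$ are its *lower references* and the other $q$ are its *upper references*. We define $x_i$ as the load of the $q$-th bin divided by $n_i$.

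**Algorithm 1 (first phase, heavy item $s$).**

1. If $x_1$ is defined and $|s-x_1|\le r$, give $s$ to sorter 3.
2. Otherwise give $s$ to sorter 1 or 2. Within each fine class, these two sorters take turns, starting with sorter 1.
3. If $x_3$ is now defined, end the phase. Let $N$ be an integer nearest to $C/x_3$, and let $y=C/N$.

**Property 4.1.** The sorters use at most $8q+O(\sqrt C)$ bins. If the phase ends, then $N=(1+o(1))C$ and
$$|y-x_3|\le\frac1{2N},\qquad|y-x_1|\le2r,\qquad y\ge1-(1+3\xi)\gamma .\tag{2}$$

*Proof.* Consider a full bin of sorter 1 that was opened after $x_1$ was defined. Its items lie in one coarse class and are at distance more than $r$ from $x_1$. They are therefore all on the same side of $x_1$.

If they are above $x_1$, compare this bin with a lower reference, and otherwise with an upper reference. The loads differ by an amount in $[n_1r,n_1\beta]$, so the two bins form a unit by (1) and Property 3.2(c). Hence there are fewer than $q$ such bins, and sorter 1 uses at most $3q+O(C^{1/4})$ bins.

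Sorter 2 is deeper than sorter 1 and receives no more items, so it uses at most $3q+O(\sqrt C)$ bins. Sorter 3 uses at most $2q+O(\sqrt C)$ bins. In particular, more than $q$ bins outside $S$ remain empty throughout the phase.

Suppose that $x_1\le1-(1+2\xi)\gamma$. For every critical $x$, the load $b$ of a lower reference of sorter 1 satisfies $n_1x-b\in[n_1\xi\gamma,n_1\beta]$. Each of these $q$ references then forms a unit with an empty bin, and the packing is good. So $x_1>1-(1+2\xi)\gamma$.

Finally, $|x_3-x_1|\le r$, $|Nx_3-C|\le1/2$ and $r=o(\gamma)$. The remaining claims follow. ∎

By (2), the items of sorter 3 are within $3r$ of $y$, and every heavy item is within $2\beta$ of $y$.

### 4.3. Second phase: giving $N$ items to every bin

Let $A$ be the set of bins used by the sorters, and let $p=\lceil(q+2)/n_2\rceil$. We split the empty bins outside $S$ into sets $E$, $F$, $B$ and $R$, where
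$$|E|=n_2p,\qquad|F|=n_1p,\qquad|B|=q+2 .$$
At most $13q+O(\sqrt C)\le14q$ bins lie outside $R$.

Every bin now has $N$ *places* for heavy items, divided into a *slot* and a *body*:

- In $E$, $F$, $B$ and $R$, the slot has $n_1$, $n_2$, $n_3$ and $N$ places respectively.
- In $A$, the slot consists of the places already occupied.
- In $S$, all $N$ places belong to the body.

In each of $E$, $F$, $B$ and $R$, we line up the slots to form a *row*, which is filled from both ends. At most one slot of a row ever receives items from both ends. The rows $E$ and $F$ have the same length.

The bodies are filled one bin after another, in the order $S,B,E,F,A$. In $S$ we go pair by pair, starting with the first bin of each pair.

**Definition 4.1 (Types).** A heavy item $s$ is

- *typical* if $-\gamma\le Ns-C\le\xi\gamma$;
- *mild* if it is not typical and $|Ns-C|\le1-\xi$;
- *near* if $|Ns-C|>1-\xi$ and $|s-y|\le3r$;
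- *far* if $|s-y|>3r$.

**Algorithm 2 (second phase, heavy item $s$).** A typical, mild, near or far item starts at line 1, 2, 3 or 4 respectively. It moves to the next line whenever there is no room.

1. Put $s$ in the next place of a body.
2. Put $s$ in row $R$: from the left if $s$ is mild and $s<y$, and from the right otherwise.
3. Put $s$ in row $B$: from the left if $s$ is near and $s<y$, and from the right otherwise.
4. If $s<y$ and $s$ is far, put it in row $E$ from the left. If $s<y$ and $s$ is near, put it in row $F$ from the left. In every other case, or if that row is full, put $s$ from the right in whichever of $E$ and $F$ has more free places, breaking ties arbitrarily.
5. Put $s$ in a bin outside $S$ whose load is at most $C-\gamma$.

**Property 4.2.** Every light item is placed. Until line 5 is first reached, no load exceeds $U$.

*Proof.* A closed bin of $S$ with no heavy item forms a unit with the other bin of its pair, which is empty. A closed bin with a full body has load at least $C-\gamma+(K+1)\gamma$, so it is a unit alone. At most one body is partly filled. Hence at most $q$ bins are closed. At most one more is collecting light items, so an unused first bin is always available.

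A bin of $S$ has load at most $C+\xi\gamma+1-\beta\le U$. Any other bin has load at most
$$C+\xi\gamma+\sum_{s\text{ in its slot}}\max\{s-y,0\}.$$
The sum is at most $1-\xi$ in $R$. It is at most $3n_3r=o(1)$ in $B$ and in the bins of sorter 3. Every other slot has at most $n_2$ places, so by (2) its sum is at most
$$n_2(1+3\xi)\gamma\le(1+3\xi)(1-5\xi)\le1-\xi .\tag{3}$$
In all cases the load is at most $C+\xi\gamma+1-\xi\le U$. ∎

**Property 4.3.** When an item first reaches line 5, all $mN$ places are occupied.

*Proof.* The rows $E$ and $F$ are full at that time. We deduce in turn that $B$, $R$ and the bodies are full.

*Row $B$ is full.* Otherwise, row $E$ contains only far items. Discard the bin of $E$ whose slot was filled from both ends, and the bin whose body is partly filled, if they exist. At least $q$ bins of $E$ remain. Each of their slots holds $n_1$ far items on the same side of $y$, so its total differs from $n_1y$ by an amount in $[3n_1r,2n_1\beta]$.

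If the body of such a bin is full, the bin is a unit by (1) and Property 3.2(a) or (b).

If its body is empty, then the bodies of $A$ are empty too, and the references are unchanged. By (2), the load of the bin differs from $n_1x_1$ by at least $n_1r$. As in Property 4.1, it forms a unit with a lower or an upper reference of sorter 1.

There are $q$ references of each kind, so we obtain $q$ disjoint units. This is a contradiction.

*Row $R$ is full.* Otherwise, row $B$ contains only near items, and we argue in the same way with $q$ bins of $B$. The total of each of their slots differs from $n_3y$ by an amount in $[n_3(1-\xi)/N,\,3n_3r]$. With a full body, the bin is a unit.

With an empty body, its load differs from $n_3x_3$ by at least $n_3/(3N)$, by (2). It then differs from the load of a lower or an upper reference of sorter 3 by an amount in $[n_3/(3N),\,6n_3r]$. Again we obtain $q$ disjoint units.

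*The bodies are full.* Otherwise, row $R$ contains only mild items. A bin filled entirely from the left is a unit by Property 3.2(b), so there are fewer than $q$ such bins. At least $m-15q\ge(1-\xi/2)m$ bins of $R$ are therefore filled entirely from the right. Each has load above $C+\xi\gamma$, so the packing is good. This is a contradiction. ∎

From then on, heavy items use only line 5, which never creates a load above $U$. It remains to show that line 5 always finds a bin.

## 5. Counting the items that can still be sent

Let $G$ be the number of bins outside $S$ with load at most $C-\gamma$ when line 5 is first reached. Line 5 can place at least $G$ items. Suppose, for a contradiction, that the instance has at least $mN+G+1$ heavy items, and cut it just after heavy item number $mN+G+1$.

In this section, deficiencies are relative to $y$. A heavy size is *low* if its deficiency exceeds $(1-\xi)/N$. Let $D$ be the total deficiency of the low items. We first show that the offline packing needs $D$ to be large.

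**Property 5.1.** $D\ge\xi(G+1)/2$.

*Proof.* Suppose that an offline bin contains $N+j$ heavy items, with $j\ge1$. Their deficiency is at least $(N+j)y-C=jy$. The low items among them contribute at least
$$jy-(N+j)\frac{1-\xi}N\ \ge\ j\Big(y-1+\xi-\frac1N\Big)\ \ge\ \frac{j\xi}2 .$$
Over all such bins, the numbers $j$ sum to at least $G+1$. ∎

The algorithm, however, obtains a bin counted in $G$ from very little deficiency.

**Property 5.2.** $D=o(1)\cdot(G+1)$.

*Proof.* Call a quantity *negligible* if it is $o(1)\cdot(G+1)$. Call a slot *useful* if its deficiency is at least $(1+\xi)\gamma$. Bodies contain only typical items, so a bin with a useful slot has load at most $C-\gamma$. Hence there are at most $G$ useful slots, and we obtain the following rule.

> $(*)$ Consider a family of slots, each of deficiency $o(1)$, of which all but $O(C^{1/4})$ are useful. Its total deficiency is at most $o(1)\cdot G+O(C^{1/4}\gamma)$, which is negligible.

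We also use that
$$n_2\cdot\frac{1-3\xi}C\ge(1+\xi)\gamma .\tag{4}$$

*Items of the first phase.* Consider the fine classes that contain a low size. In such a class, every deficiency is at least $(1-\xi)/N-\xi/C\ge(1-3\xi)/C$, and any two deficiencies are within a factor 2. Call the class *distant* if all its deficiencies exceed $3r$, and *close* otherwise. There are $O(rC)=O(C^{1/4})$ close classes, and their deficiencies are at most $4r$.

Take the bins of sorters 2 and 3 that belong to close classes. Each slot has deficiency at most $4n_3r=o(1)$. The full ones are useful by (4), and at most two per class are not full. By $(*)$, their total deficiency is negligible.

From each close class, sorter 1 receives at most one item more than sorter 2. Its items from close classes thus contribute at most twice the previous amount, plus $O(C^{1/4}r)$. This is negligible too.

Now take the bins of sorter 1 that contain an item of a distant class. Coarse classes have length at most $r$, so every item in these slots has deficiency at least $2r$. Each slot has deficiency at most $2n_1\beta=o(1)$. The full ones are useful by (1), and only $O(C^{1/4})$ are not full. By $(*)$, their total deficiency is negligible.

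From each distant class, sorter 2 receives no more items than sorter 1, so it contributes at most twice as much. Sorter 3 receives no item of a distant class.

*Items placed from the left in $E$, $F$ or $B$.* In the second phase, the low items are the near and far items that are smaller than $y$. A slot of $E$, $F$ or $B$ filled entirely from the left is useful, by (1) and (4).

Let $\lambda_E$, $\lambda_F$ and $\lambda_B$ be the numbers of items placed from the left in these rows. They are at most $n_1(G+1)$, $n_2(G+1)$ and $n_3(G+1)$ respectively. These items have deficiency at most $2\beta\lambda_E+3r(\lambda_F+\lambda_B)$, which is negligible.

*Low items placed from the right.* These are near items put in $E$ after $F$ became full, or far items put in $F$ after $E$ became full.

Let $\varphi_E$ and $\varphi_F$ be the current numbers of free places in the two rows. They are equal at the start, and an item placed from the right always decreases the larger one. So at all times
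$$\varphi_E-\varphi_F\le1+\lambda_F\qquad\text{and}\qquad\varphi_F-\varphi_E\le1+\lambda_E .$$
These items therefore have deficiency at most $3r(1+\lambda_F)+2\beta(1+\lambda_E)$, which is negligible.

*The last $G+1$ heavy items.* Their deficiency is at most $2\beta(G+1)$, which is negligible. ∎

For large $C$, Properties 5.1 and 5.2 contradict each other. Line 5 therefore always finds a bin, and we have proved the following.

**Theorem 5.3.** Let $\gamma=(1-5\xi)/\sqrt C$ and $m\ge\kappa(\xi)\sqrt C$. For $C$ large enough, a deterministic algorithm keeps all loads at most $U$.

The constant in $\gamma$ is determined by (3) and (4), which say roughly that $\gamma C<n_2<1/\gamma$. These are the two constraints seen in the introduction.

## 6. Results

We return to offline bins of size 1. Theorems 2.2 and 5.3, applied with $5\xi\le\varepsilon$, give the main result.

**Theorem 6.1.** For every $\varepsilon>0$ there are $\delta_0>0$ and $\kappa$ such that, for all $0<\delta\le\delta_0$,
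$$s^*(m,\delta)\le1+\delta-(1-\varepsilon)\,\delta^{3/2}\qquad\text{if } m\ge\kappa\,\delta^{-1/2},$$
$$s^*(m,\delta)\ge1+\delta-(1+\varepsilon)\,\delta^{3/2}\qquad\text{if } m\ge3\,\delta^{-2}.$$

When $m<\kappa\delta^{-1/2}$, Property 1.1 already gives the factor $1+\delta-\delta^{3/2}/\kappa$. Taking $\varepsilon=1/2$, we obtain the best deterministic guarantee that is valid for every number of bins:
$$\sup_m s^*(m,\delta)=1+\delta-\Theta(\delta^{3/2})\qquad\text{as }\delta\to0 .$$

The first-order term can be determined for each $m$, and randomization does not improve it.

**Theorem 6.2.** There is an absolute constant $c$ such that, for all $m\ge2$ and $0<\delta\le1/2$,
$$1+\Big(1-\frac1m-\frac c{\sqrt{\log(1/\delta)}}\Big)\delta\ \le\ s^*_{\rm rand}(m,\delta)\ \le\ s^*(m,\delta)\ \le\ 1+\Big(1-\frac1m\Big)\delta .$$

The proof is in Appendix A. Table 1 compares these results with Properties 1.1 and 1.2. It shows that the term $\delta^{3/2}$ cannot be obtained from the total size alone.

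| Promise | Bins | Algorithms | Optimal largest load |
|---|---|---|---|
| total size is $m$ | $m\ge3/\delta^2$ | deterministic or randomized | $1+\delta-O(\delta^2)$ |
| items fit into $m$ bins | $m\ge3/\delta^2$ | deterministic | $1+\delta-(1+o(1))\delta^{3/2}$ |
| items fit into $m$ bins | $m\ge2$ | deterministic or randomized | $1+(1-1/m)\delta-o(\delta)$ |

*Table 1: Items of size at most $\delta$, as $\delta\to0$.*

## 7. Conclusion and perspectives

For small items, the greedy rule is optimal to first order, whatever the number of bins. With $m\ge3/\delta^2$ bins, a deterministic algorithm can use the promise to save $(1+o(1))\delta^{3/2}$, and no more. Our proofs need $\delta$ to be very small, and we have not tried to optimize $\delta_0$.

The second-order term remains open for fewer bins and for randomized algorithms. It would also be interesting to try units as a pruning rule in computer searches for $\delta=1$. Like the criteria of [13], they depend only on the loads, and they can certify a win while the bins are still almost empty.

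## Appendix A. Proof of Theorem 6.2

By Property 1.1, only the first inequality remains to be proved. Since $s^*_{\rm rand}\ge1$, we may assume that $C$ exceeds an absolute constant, by increasing $c$.

We perturb the sequence of Property 1.2 so that it fits offline, while the perturbations nearly cancel in every online bin. Random signs are a standard tool in balancing games (see [16]). Items whose role is fixed only after they are packed appear in [4]. Following Yao [17], we use a random instance that does not depend on the algorithm.

*The first items.* Let $L=\lfloor\log_{16}C\rfloor$, $\alpha=12/L$ and $\eta_t=\alpha4^{-t}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_L$, and set
$$z_1=1-\alpha/3,\qquad z_{t+1}=z_t+\sigma_t\eta_t,\qquad z=z_{L+1}.$$
All these sizes lie in $[1-2\alpha/3,1]$. In round $t=1,\dots,L$, send $4^t$ items of size $z_t$. This makes $M\le\frac43\sqrt C$ items in total.

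The difference $z-z_t$ has sign $\sigma_t$, and its absolute value lies in $[2\eta_t/3,4\eta_t/3]$. In particular, it is at most $\alpha/3$.

*The online deficiencies are small.* Let $n_{i,t}$ be the number of items in online bin $i$ after round $t$. After round $L$, the deficiency of this bin relative to $z$ is
$$u_i=\sum_{t=1}^L\sigma_t\eta_t\,n_{i,t}.$$
The number $n_{i,t}$ depends only on $\sigma_1,\dots,\sigma_{t-1}$ and on the random choices of the algorithm. The cross terms of $u_i^2$ thus have expectation zero. Since $\eta_t\sum_in_{i,t}\le4\alpha/3$, we get
$$\mathbb E\sum_iu_i^2\le L\Big(\frac{4\alpha}3\Big)^2=\frac{256}L .$$
The total deficiency $W=\sum_iu_i$ depends only on the signs. In the same way, $\mathbb E\,W^2\le256/L$ and $|W|\le16$.

*The end of the instance.* Let $\mathcal E$ be the event that at least $L/4$ signs are positive. By Chebyshev's inequality, it fails with probability at most $4/L$. If it fails, complete the sequence to any instance of total size $mC$. This is possible because the first $M$ items fit into one bin. The largest online load is then at least $C$.

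If $\mathcal E$ holds, let
$$d=\frac1m+|W|+\alpha,\qquad N=\Big\lceil\frac{C-d}z\Big\rceil,\qquad x=\frac{C-d}N .$$
Send copies of $x$ until there are $mN+1$ items. We have $0\le z-x\le2/C$, so $M(z-x)\le\alpha/3$.

*The instance fits offline.* On $\mathcal E$, the rounds with a positive sign have deficiency at least $(L/4)(2\alpha/3)=2$ relative to $z$. Relative to $x$, the first $M$ items therefore have three properties:

- Those smaller than $x$ have total deficiency at least 1.
- Their total deficiency is at least $W-\alpha/3$.
- None exceeds $x$ by more than $2\alpha/3$.

We will put $N+1$ items in offline bin 1, and $N$ items in every other bin. If bin $i$ has deficiency $v_i$ relative to $x$, its free space after padding with copies of $x$ is $v_1+d-x$ for $i=1$, and $v_i+d$ otherwise.

Put all items smaller than $x$ in bin 1. All free spaces are then nonnegative. Next, add the items larger than $x$ one at a time, each to a bin with the most free space. The total free space is always at least its final value, which is at least
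$$W-\alpha/3+md-x\ \ge\ 2m\alpha/3 .$$
So each item finds a free space of at least $2\alpha/3$, which is enough. Since $M\le N$, we can finally pad all bins with copies of $x$.

*The online load.* On $\mathcal E$, some online bin $i$ receives at least $N+1$ items. Since $1-\alpha\le x\le z$, its load is at least
$$(N+1)x-u_i=C+x-d-u_i\ \ge\ C+1-\frac1m-2\alpha-|W|-\max_{j}|u_j| .$$
The expected largest load is therefore at least
$$C+1-\frac1m-\frac{28}L-\frac{32}{\sqrt L}.$$
This is an average over finitely many instances, so one of them gives at least this expected load. Dividing by $C$ completes the proof. ∎
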